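# Rotation Cannot Sparsify a Solid Body: An Elementary Proof of Donoho's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho proved that an orthogonal transformation cannot lower the critical exponent of a bounded, solid, orthosymmetric subset of $\ell^2$. We give a short deterministic proof. It examines the longest vector common to a cube and a rotated cube, and uses the fact that fewer than $n$ homogeneous linear equations in $n$ unknowns have a nonzero solution. There is no appeal to Khintchine's inequality or to any other moment estimate.

The argument compares weak-$\ell^p$ bounds with no loss in $p$. As an application, we compare compression and recovery errors in the two bases at every storage budget and every noise level.

**Key Words.** Unconditional Basis, Critical Exponent, weak-$\ell^p$ spaces, Extreme Points, $n$-term Approximation.

## 1 Introduction

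A standard explanation for the success of wavelets is a theorem of Donoho [3, Theorem 3]. If an orthonormal basis is unconditional for a class of functions, then no other orthonormal basis gives the sorted coefficients a better worst-case exponent of decay.

Unconditionality places many cubes inside the body of coefficients. The difficulty is to find, in a given cube, a point that a given rotation fails to compress. An arbitrary corner will not do, since the rotation may carry it onto a coordinate axis. Donoho chooses a corner at random and estimates the moments of its new coordinates.

Our aim is to show that the point can be chosen directly. Among those points of the cube whose new coordinates obey the same bound as the old ones, take the longest. If the cube has dimension $n$, at least $n$ of the old and new coordinates must reach the bound. The point therefore has large energy, while none of its new coordinates is large. Such a point cannot be sparse.

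The whole proof is in Section 3. Sections 4 and 5 are supplements.

## 2 Sparsity in Sequence Space

We work in real $\ell^2$. A set $\Theta\subset\ell^2$ is *solid and orthosymmetric* if $\theta\in\Theta$ and $|a_i|\le|\theta_i|$ for all $i$ imply $a\in\Theta$. A change of orthonormal basis replaces $\Theta$ by $U\Theta$, with $U$ orthogonal.

Write $|\theta|_{(1)}\ge|\theta|_{(2)}\ge\cdots$ for the decreasing rearrangement of $(|\theta_i|)$, and put
$$
|\theta|_{w\ell^p}=\sup_{k\ge1}k^{1/p}|\theta|_{(k)},\qquad
W_p(\Theta)=\sup_{\theta\in\Theta}|\theta|_{w\ell^p}.
$$
The *critical exponent* of $\Theta$ is
$$
p^*(\Theta)=\inf\{p>0: W_p(\Theta)<\infty\}.
$$
In [3] the condition in braces is written $\Theta\subset w\ell^p$, and is used as a uniform bound, as here. Section 4 shows that the theorem also holds if the inclusion is read as mere membership.

## 3 Main Result

**Theorem 1** *Suppose $\Theta$ is a bounded, solid, orthosymmetric subset of $\ell^2$, and $U:\ell^2\to\ell^2$ is orthogonal. Then*
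$$
p^*(U\Theta)\ge p^*(\Theta).
$$
*More precisely,*
$$
W_p(\Theta)\le\Big(\frac{4}{2-p}\Big)^{1/p}\,W_p(U\Theta),\qquad 0<p<2. \tag{1}
$$

We begin by finding the point described in the Introduction.

**Lemma 2** *Let $I$ be a set of $n$ indices and let $\delta>0$. There is a vector $a$ supported in $I$ with*
$$
\|a\|_\infty\le\delta,\qquad \|Ua\|_\infty\le\delta,\qquad \|Ua\|_2^2\ge n\delta^2/2 .
$$

**Proof.** The vectors supported in $I$ that obey the first two bounds form a compact set $K\subset\mathbf R^I$ containing $0$. Choose $a\in K$ with $\|a\|_2$ maximal. Call an entry of $a$ or of $Ua$ *tight* if its absolute value is $\delta$.

Suppose that fewer than $n$ entries in all are tight. Then the equations
$$
h_i=0\quad(a_i\text{ tight}),\qquad (Uh)_j=0\quad((Ua)_j\text{ tight})
$$
have a nonzero solution $h\in\mathbf R^I$. Since $(Ua)_j\to0$, there is $\eta>0$ such that every entry which is not tight has absolute value at most $\delta-\eta$. Scale $h$ so that $\|h\|_2=\|Uh\|_2=\eta$. Then $a+h$ and $a-h$ both lie in $K$, and by the parallelogram law one of them is longer than $a$. This is a contradiction.

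So at least $n$ entries are tight, and
$$
n\delta^2\le\|a\|_2^2+\|Ua\|_2^2=2\|Ua\|_2^2.\qquad\blacksquare
$$

**Proof of Theorem 1.** Let $0<p<2$ and suppose $M=W_p(U\Theta)<\infty$. Take $\theta\in\Theta$ and $n\ge1$ with $\delta=|\theta|_{(n)}>0$, and let $I$ index $n$ entries of $\theta$ of largest absolute value. The vector $a$ of Lemma 2 has $|a_i|\le|\theta_i|$ for all $i$, so $a\in\Theta$. Hence $|Ua|_{(k)}\le\min(\delta,Mk^{-1/p})$, and
$$
\frac{n\delta^2}{2}\le\sum_{k\ge1}|Ua|_{(k)}^2
\le\int_0^\infty\min(\delta^2,M^2t^{-2/p})\,dt
=\frac{2}{2-p}\,M^p\delta^{2-p}.
$$
Thus $n|\theta|_{(n)}^p\le 4M^p/(2-p)$, which is (1).

For $p\ge2$ we have $|\theta|_{w\ell^p}\le\|\theta\|_2$, so $W_p(\Theta)$ is finite by hypothesis. For every $p>0$, then, $W_p(U\Theta)<\infty$ implies $W_p(\Theta)<\infty$. It follows that $p^*(U\Theta)\ge p^*(\Theta)$. $\blacksquare$

## 4 When No Uniform Bound is Assumed

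The other reading of $\Theta\subset w\ell^p$ reduces to the one just treated, by the usual uniform boundedness argument.

**Corollary 3** *Let $\Theta$ and $U$ be as in Theorem 1, and let $p>0$. If each element of $U\Theta$ belongs to $w\ell^p$, then so does each element of $\Theta$.*

**Proof.** Only $p<2$ needs proof. Fix $\theta\in\Theta$. The hyperrectangle $B=\{a:|a_i|\le|\theta_i|\text{ for all }i\}$ is closed in $\ell^2$, and is the union of the sets
$$
F_M=\{a\in B:|Ua|_{w\ell^p}\le M\},\qquad M=1,2,\dots
$$
These sets are closed, because each map $x\mapsto|x|_{(k)}$ is continuous. By Baire's theorem, some $F_M$ has an interior point $b$ relative to $B$. Finitely supported vectors are dense in $B$, so we may take $b$ finitely supported.

Let $B_N=\{a\in B:a_i=0\text{ for }i\le N\}$. For large $N$ we have $b+B_N\subset F_M$, since $b+B_N\subset B$ and the diameter of $B_N$ tends to $0$. Write $Ua=U(b+a)-Ub$ for $a\in B_N$, and use
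$$
|x-y|_{(k)}\le|x|_{(\lceil k/2\rceil)}+|y|_{(\lceil k/2\rceil)}.
$$
This gives $W_p(UB_N)\le2^{1+1/p}M$. As $B_N$ is bounded, solid and orthosymmetric, (1) shows that $W_p(B_N)<\infty$. So a tail of $\theta$ belongs to $w\ell^p$, and therefore $\theta$ does. $\blacksquare$

## 5 Application: Compression and Recovery

The critical exponent was introduced to describe two errors: that of keeping the $n$ largest coefficients, and that of soft thresholding against noise bounded by $\delta$. In the notation of [3], these are
$$
c_n(\theta)=\Big(\sum_{k>n}|\theta|_{(k)}^2\Big)^{1/2},\qquad
e(\delta,\theta)=\sum_i\min(\theta_i^2,4\delta^2).
$$
Their suprema over $\Theta$ are denoted $c_n^*(\Theta)$ and $e^*(\delta,\Theta)$. Our argument compares these quantities directly.

**Theorem 4** *Let $\Theta$ and $U$ be as in Theorem 1. For all $\delta>0$ and $n\ge1$,*
$$
e^*(\delta,U\Theta)\ge\tfrac12\,e^*(\delta,\Theta),\qquad
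c_n^*(U\Theta)\ge\tfrac1{\sqrt2}\,c_{2n}^*(\Theta). \tag{2}
$$

**Proof.** Fix $\theta\in\Theta$, $t>0$, and a finite set $I$ of $m$ indices at which $\theta_i\ne0$. Put $\tau_i=\min(|\theta_i|,t)$. Let $a$ be a longest vector supported in $I$ subject to $|a_i|\le\tau_i$ for $i\in I$ and $|(Ua)_j|\le t$ for all $j$. Then $a\in\Theta$.

Since $I$ is finite and $(Ua)_j\to0$, the constraints that hold strictly have a common positive slack. The perturbation in Lemma 2 therefore shows that at least $m$ constraints hold with equality. No $\tau_i$ exceeds $t$, so the squares of any $m$ of the bounds add up to at least $\sum_{i\in I}\tau_i^2$. Hence
$$
2\|Ua\|_2^2=\|a\|_2^2+\|Ua\|_2^2\ge\sum_{i\in I}\tau_i^2 .
$$
Taking the supremum over $I$,
$$
\sup\{\|x\|_2^2:x\in U\Theta,\ \|x\|_\infty\le t\}\ \ge\ \tfrac12\sum_i\min(\theta_i^2,t^2). \tag{3}
$$

With $t=2\delta$, every $x$ on the left has $e(\delta,x)=\|x\|_2^2$, and the right side is $e(\delta,\theta)/2$. This proves the first inequality.

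For the second, we may assume $c_{2n}(\theta)>0$ and take $t=|\theta|_{(2n)}$. Every $x$ on the left of (3) has $c_n(x)^2\ge\|x\|_2^2-nt^2$, and the right side equals $nt^2+c_{2n}(\theta)^2/2$. So $c_n^*(U\Theta)^2\ge c_{2n}(\theta)^2/2$. $\blacksquare$

In [3, Section 9], the first comparison in (2) is obtained as $\delta\to0$, with a factor $O(\log(1/\delta))$ in place of $2$, and under a tail condition on both $\Theta$ and $U\Theta$.

## 6 Discussion

### 6.1 What Has Been Removed

The first proof in [3] introduces an infinite sequence of random signs and applies the lower Khintchine inequality for $0<p<2$. It then applies Jensen's inequality to the doubly stochastic matrix $(U_{j,i}^2)$. The outcome concerns strong $\ell^p$ norms, so a last step passes between weak and strong norms at nearby exponents. The second proof in [3] relies on an oracle inequality and on minimax risk bounds for hyperrectangles, and needs the tail condition.

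Section 3 uses none of these steps, and does not reprove any of them. It consists of a finite-dimensional maximum, a count of linear equations, and one elementary integral.

### 6.2 Beyond Real Orthonormal Bases

We used only that $U$ is linear and preserves length. It need not be onto, so the results apply equally to the analysis coefficients in a Parseval frame.

Theorem 1 also extends to complex scalars, with an extra factor $2^{1/p}$ in (1). The real vectors of $\Theta$ already determine $W_p(\Theta)$. For real $a$, list the real and imaginary parts of $Ua$ as one real sequence $Va$. Then $V$ is a real linear isometry and $|Va|_{w\ell^p}\le2^{1/p}|Ua|_{w\ell^p}$, so it suffices to apply the real case to $V$.

### 6.3 Relation to Other Work

The inequality for critical exponents, and the strategy of testing it on inscribed hyperrectangles, are Donoho's [3]. Earlier, Kashin [7] showed that in any orthonormal system, the worst-case $n$-term approximation error of the cube $[-1,1]^N$ is at least a constant times $\sqrt N$, provided $n$ is at most a small fixed multiple of $N$. (We rely here on the account of his result in [2].) Inequality (1), with an unspecified constant, can also be deduced from Kashin's theorem. Conversely, (2) contains that theorem, with the explicit lower bound $\sqrt{N/2-n}$ for $n\le N/2$.

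Another line of work bounds the number of bits needed to encode the class [4, 5]. It extends to general dictionaries, but requires coding estimates and a restriction on how deep in the dictionary the chosen terms may lie.

The count of tight entries in Lemma 2 is classical. It is the standard proof that an $n$-dimensional subspace of $c_0$ contains a vector of supremum norm $1$ with at least $n$ entries equal to $\pm1$, a fact associated with Milman [8]. Dai and Temlyakov [2, Lemma 4.1] credit the finite-dimensional version to Lorentz, and combine it with sampling discretization to bound sparse approximation errors in the uniform norm. Ball and Prodromou [1] prove a stronger second-moment statement about sections of the cube. A recent use of their theorem, and of the same perturbation, appears in [6].

What we add is the choice of subspace. Applied to the image $\{Ua:a\in\mathbf R^I\}$, the classical fact yields a flat vector, but gives no assurance that this vector lies in $U\Theta$. We apply the count to the graph $\{(a,Ua):a\in\mathbf R^I\}$ instead. The first component keeps $a$ inside $\Theta$, the second keeps $Ua$ flat, and orthogonality divides the energy equally between them. We are not aware of an earlier proof of Donoho's theorem by this route.
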